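# Signal reconstruction and monotone complementarity with nearly linearly many exact matrix–vector products and subquadratic storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\ell_1$-regularized problem of compressive sensing is equivalent to an equation $\min\{x,Gx+c\}=0$, which is usually solved by methods that only multiply by $G$ and store little. For high accuracy on ill-conditioned $n\times n$ data, the standard guarantees require either about $n^{3/2}$ products or about $n^2$ storage. We show that both costs can be avoided at once. Let $G$ and $c$ be integral with $G+G^T\succeq0$, and let $2^L$ bound $n$, the data and some solution. For every integer $1\le K\le\sqrt n$, a randomized method reaches residual $2^{-L}$ in expected polynomial time. It uses $\widetilde O(nKL)$ bits of storage and an expected $\widetilde O(n^{3/2}L/K)$ exact products of $G$ or $G^T$ with vectors of $O(L)$-bit integers. In particular, $\widetilde O(nL)$ products and $\widetilde O(n^{3/2}L)$ bits suffice, with no assumption on conditioning or sparsity.

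*Key words and phrases.* Compressed sensing, linear complementarity, matrix-free method, memory–query trade-off, bit complexity.

## 1. Introduction

A signal $z\in\mathbb R^n$ with noisy measurements $b\approx Tz$, where $T\in\mathbb R^{m\times n}$ and $m\le n$, is commonly reconstructed by solving
$$\min_z\ \tfrac12\|Tz-b\|^2+\tau\|z\|_1 .\tag{1.1}$$
Splitting $z$ into its positive and negative parts [8] gives
$$\min_{x\ge0}\ \tfrac12\langle x,Gx\rangle+\langle c,x\rangle,\qquad G=UU^T,\quad c=\tau e-Ub,\quad U=[T,\,-T]^T,\tag{1.2}$$
where $e$ is the vector of ones. The optimality conditions can be written [23] as
$$F(x):=\min\{x,Gx+c\}=0.\tag{1.3}$$
For a general matrix with $G+G^T\succeq0$, equation (1.3) is the monotone linear complementarity problem. It contains linear and convex quadratic programming. Until Section 4, $n$ denotes the order of $G$.

Ibrahim, Kumam, Abubakar and Abubakar [11] treat (1.3) by combining a three-term conjugate gradient direction with the projection step of Solodov and Svaiter [20]. Their reason for using conjugate gradients is low storage, and their convergence theorem is asymptotic. For positive definite linear equations, conjugate gradients offer more: in exact arithmetic they finish after $n$ products, whatever the conditioning. For real matrices this order is necessary [2].

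It is natural to ask whether about $n$ products also suffice for (1.3) without storing the matrix. One can read $G$ with $n$ products and call a dense method (see [9, 14, 24]), but this takes quadratic storage. Path following [14] with an iterative linear solver, as in [10], needs little storage. However, it solves about $\sqrt n$ different systems, each of which may cost $n$ products.

There is reason to expect a negative answer. Following a question of Woodworth and Srebro [22], it was proved that general convex minimization with a subgradient oracle needs nearly quadratic memory to reach high accuracy in a nearly linear number of queries [1, 3]; see also [16, 17].

We show that for (1.3) the answer is positive. The assumptions are integral data, a solution of norm at most $2^L$, and exact products. The table omits logarithms and factors of $L$.

| Method | Products | Storage |
|---|---|---|
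| Read $G$, then use a dense method | $n$ | $n^2$ |
| Path following with conjugate gradients (exact arithmetic) | $n^{3/2}$ | $n$ |
| Theorem 3.1, $1\le K\le\sqrt n$ | $n^{3/2}/K$ | $nK$ |
| Theorem 3.1, $K=\lfloor\sqrt n\rfloor$ | $n$ | $n^{3/2}$ |

We know of no earlier method, even for linear programming, that combines $n^{1+o(1)}$ products with $n^{2-\delta}$ storage for a fixed $\delta>0$.

The method has two parts. The first is a table of $O(K)$ vectors, built with $O(n)$ products, after which each system with a given matrix costs $O(n/K)$ products. Over a field, block Krylov methods achieve this [5]. Our table gives real approximations while keeping the numbers in every stored vector short. It builds on Dixon's lifting [4] and on the bit-complexity result of Kelner [13], to whom we credit the perturbation that makes each lifting step cost one product. We also use baby steps and giant steps [18], and coprimality arguments in the spirit of [6, 7].

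The second part makes the progress of $K$ path-following steps using $\widetilde O(K)$ solves with a single matrix and its transpose. It stores $\widetilde O(K)$ vectors. The closest ideas are low-rank model building for matrix games [12] and the fast rates on $\ell_1$ balls in [15].

Section 2 presents the algorithm, Section 3 analyzes it, and Section 4 returns to (1.1). Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $e_i$ is a coordinate vector, and $\widetilde O$ hides powers of $\log(2nL)$. A *product* is an exact evaluation of $Gv$ or $G^Tv$ for an integer vector $v$ with $O(L)$-bit entries. *Storage* counts all working memory outside the routine that supplies products.

## 2. Preliminaries and Algorithm

### 2.1. A table for linear systems

In this subsection $A\in\mathbb Z^{n\times n}$ is nonsingular, $n\ge2$ and $1\le K\le n$. The integer $\lambda\ge10$ satisfies $n,\|A\|,\|A^{-1}\|\le2^\lambda$. Let $H=2^{10\lambda}$, and let $R$ be $2^{30\lambda}$ times the product of the primes below $100$.

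Draw $\xi_{1-n},\dots,\xi_{n-1}$ and the entries of $f,g\in\mathbb Z^n$ independently and uniformly from $\{0,\dots,H-1\}$. With the Toeplitz matrix $P=(\xi_{j-i})_{i,j}$, put
$$M=I+R\,(2^{20\lambda}A+P).\tag{2.4}$$

For $y\in\mathbb Z^n$, let $[y]\in\{0,\dots,R-1\}^n$ be its residue modulo $R$. Define
$$\Lambda y=\frac{y-M[y]}R,\qquad X_k(y)=\sum_{j=0}^{k-1}R^j[\Lambda^jy].$$
Since $M\equiv I\pmod R$, the nonlinear map $\Lambda$ preserves $\mathbb Z^n$. By induction,
$$y=MX_k(y)+R^k\Lambda^ky.\tag{2.5}$$
Define $\Lambda_*$ and $X_k^*$ in the same way from $M^T$. Inner products with $X_k(y)$ are accumulated one digit vector $[\Lambda^jy]$ at a time, so these long vectors need not be stored. A *balanced* residue is one of least absolute value.

**Algorithm 2.1** (solving $Ax=y$ for $y\in\mathbb Z^n$ with $\|y\|\le2^\lambda$).

**Initialization (the table).** Draw $P,f,g$ and put $h=\lceil5n/K\rceil$. Store $g_i=\Lambda^{ih}g$ and $f_i=\Lambda_*^{ih}f$ for $0\le i\le K$. Find the reduced fraction $\kappa/N$ with $|\kappa|\le R^{2n}$ and $0<N\le R^{2n}$ that is congruent to $\langle f,X_{Kh}(g)\rangle$ modulo $R^{Kh}$. If there is none, draw again.

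**Step 1.** For $0\le i<K$, let $\alpha_i$ be the balanced residue of $\langle f_i-R^hf_{i+1},X_{h+1}(y)\rangle$ modulo $R^{h+1}$. Let $\beta$ be the balanced residue of $N\sum_iR^{ih}\alpha_i$ modulo $R^{Kh}$.

**Step 2.** Find digits $0\le\chi_k<R$ with
$$\big(R^{Kh+4}\kappa^{-1}\beta\bmod N\big)=\sum_{k=1}^{Kh}\chi_kR^{Kh-k}.$$
Set $v=0$. For $j=h,h-1,\dots,1$, replace $v$ by $\Lambda\big(v+\sum_{i=0}^{K-1}\chi_{ih+j}\,g_i\big)$.

**Step 3.** Reduce $-R^{-4}X_4(v)$ modulo $\mathbb Z^n$ into $[-\frac12,\frac12)^n$, and multiply it by $2^{20\lambda}R$ to obtain $\tilde x$. If $\|A\tilde x-y\|\le2^{-4\lambda}$, return $\tilde x$. Otherwise build a new table and go to Step 1.

The table is kept for later right-hand sides. Exchanging the roles of $(g,\Lambda)$ and $(f,\Lambda_*)$ solves systems with $A^T$.

### 2.2. The scaled problem

We return to (1.3), with $1\le K\le\sqrt n$. As in [14], we add an artificial variable:
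$$\bar n=n+1,\qquad \bar G=\begin{bmatrix}G&e\\-e^T&0\end{bmatrix},\qquad \bar c=\begin{bmatrix}c\\ \bar n2^L\end{bmatrix}.$$
A point $x\in\mathbb R^{\bar n}$ is *strictly feasible* if $x>0$ and $s=\bar Gx+\bar c>0$. We use the following fact from [14]. If $\bar G+\bar G^T\succeq0$ and a strictly feasible point exists, then for every $\mu>0$ some strictly feasible point satisfies $x_is_i=\mu$ for all $i$. It is called the *$\mu$-center*.

For a strictly feasible $x$, put $\rho_i=\sqrt{x_is_i/\mu}$ and $\nu=\rho-e$. We write $x\in\mathcal N(\mu)$ if
$$\rho\ge\tfrac12e,\qquad\|\nu\|\le K.\tag{2.6}$$
Fix such a point and define
$$D=\operatorname{diag}\big(\sqrt{x_i/s_i}\big),\quad B=D\bar GD,\quad C=2(I+B)^{-1}-I,\quad Q=\tfrac14(I-C^TC).$$
Since $B+B^T\succeq0$, we have $\|(I+B)^{-1}\|\le1$, $\|C\|\le1$ and $0\preceq Q\preceq\frac14I$.

For $w=(a,p)\in\mathbb R^{\bar n}\times\mathbb R^{\bar n}$, write $d=p-2\nu$ and set
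$$r(w)=Cd-a,\qquad\gamma(w)=\langle\rho,p\rangle+\langle d,Qd\rangle.$$
We look for a point with small $r$ and $\gamma$ in the convex set
$$\Omega=\Big\{(a,p):\ p_i+2\ge\sqrt{a_i^2+4}\ \text{ for all }i\Big\}.$$
Note that $p\ge0$ on $\Omega$.

Let $\eta=1/20$ and $\zeta=\eta^4/(257K^4)$. For $Z\succeq0$ and a matrix $Y$, the regularized Nyström approximation is
$$Z[Y]=ZY(Y^TZY+\zeta I)^{-1}Y^TZ.$$
It satisfies
$$\langle y,(Z-Z[Y])y\rangle=\min_\alpha\big\{\langle y-Y\alpha,Z(y-Y\alpha)\rangle+\zeta\|\alpha\|^2\big\}.\tag{2.7}$$
Hence $0\preceq Z[Y]\preceq Z$, and $Z[Y]$ increases when columns are added to $Y$. If $Y$ has no columns, then $Z[Y]=0$.

Let $\phi(w)$ be the sum, over the $2\bar n$ coordinates of $w$, of the Huber function. This function equals $t^2/2$ for $|t|\le K$ and $K|t|-K^2/2$ otherwise, so $\nabla\phi$ clips each coordinate to $[-K,K]$. Given a matrix $Y_t$, define
$$\gamma_t(w)=\langle\rho,p\rangle+\langle d,Q[Y_t]d\rangle,$$
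$$\Phi_t(w)=\phi(w)+\frac{\|w\|^2}{2K}+\frac{32K^3}{\eta^4}\big\langle r(w),I[Y_t]r(w)\big\rangle+\frac{16K}{\eta^2}\gamma_t(w).\tag{2.8}$$

**Algorithm 2.2** (correction).

**Initialization.** Set $w^0=0$, $J=\emptyset$, $\sigma=0\in\mathbb R^{\bar n}$ and $t=1$.

**Step 1.** Let the columns of $Y_t$ be $r(w^j)$ and $p^j-2\nu$ for $0\le j<t$, together with $e_i$ and $Ce_i$ for $i\in J$. Find $w^t=(a^t,p^t)\in\Omega$ with
$$\Phi_t(w^t)\le\min_\Omega\Phi_t+(t+1)^{-2}.$$

**Step 2.** If
$$\sum_{i\notin J}\big[(a_i^t-a_i^{t-1})^2+(p_i^t-p_i^{t-1})^2\big]\le\eta^2K^2,\tag{2.9}$$
*accept* $w^t$ and add $r(w^t)$ to $\sigma$. If $K$ points have been accepted, return their mean $\bar w=(\bar a,\bar p)$.

**Step 3.** Add to $J$ every $i$ with $\max\{|a_i^t|,p_i^t\}\ge K$ or $|\sigma_i|\ge2\eta K$. To allow for rounding, any $i$ with $|\sigma_i|\ge\eta K$ may also be added. Increase $t$ by one and go to Step 1.

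The full method is as follows.

**Algorithm 2.3.**

**Initialization.** Set $x=(2^Le,\,2^{6L})$ and $\mu=2^{7L}$.

**Step 1.** If $\mu\le2^{-10L}$, return the vector $\hat x$ of the first $n$ coordinates of $x$.

**Step 2.** Run Algorithm 2.2 and compute
$$x^+=x+\tfrac34\sqrt\mu\,D(I+B)^{-1}(\bar p-2\nu).\tag{2.10}$$
Use Algorithm 2.1, applied to a rounded multiple of $I+B$, for all systems with $I+B$ or its transpose.

**Step 3.** Replace $x$ by $x^+$ rounded to $O(L)$ bits. Replace $\mu$ by an $O(L)$-bit number $\mu^+$ with
$$1+\frac K{10\sqrt{\bar n}}\le\sqrt{\mu/\mu^+}\le1+\frac K{5\sqrt{\bar n}},$$
and go to Step 1.

## 3. Convergence analysis

We analyze Algorithm 2.3 under the following conditions, where $L\ge1$ is a given integer.

1. $G\in\mathbb Z^{n\times n}$, $c\in\mathbb Z^n$, and $n,\|G\|,\|c\|\le2^L$. The vector $c$ is given, and $G$ is available through products.
2. $G+G^T\succeq0$.
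3. Equation (1.3) has a solution $x^\star$ with $\|x^\star\|\le2^L$.

The map $F$ itself need not be monotone.

The first two lemmas are in the setting of Subsection 2.1. There, $\tilde A=M/(2^{20\lambda}R)$ satisfies $\|\tilde A-A\|\le2^{-9\lambda}$. It follows that
$$\|\tilde A^{-1}\|\le2^{\lambda+1},\qquad\|M^{-1}\|\le1/R,\qquad\sqrt n\,\|M\|\le R^2/2.\tag{3.11}$$
Call a draw of $P,f,g$ *good* if $\det M$ and $\langle f,\operatorname{adj}(M)g\rangle$ are coprime.

**Lemma 3.1.** *A draw is good with probability at least $3/4$.*

*Proof.* No prime factor of $R$ divides $\det M$, so only primes $q>100$ matter. Each random entry has any given residue modulo $q$ with probability at most $\pi_q=1/q+1/H$. If $M$ has corank one modulo $q$, then $\operatorname{adj}(M)\not\equiv0$. Given such an $M$, the prime $q$ divides $\langle f,\operatorname{adj}(M)g\rangle$ with probability at most $2\pi_q$.

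*Primes $q\le H/n$.* Let $v\not\equiv0\pmod q$, and let $j$ be the first index with $v_j\not\equiv0$. Row $i$ of $Mv\equiv0$ determines $\xi_{j-i}$ modulo $q$ from the $\xi_k$ with $k>j-i$. Hence
$$\Pr[Mv\equiv0]\le\pi_q^n\le(1+1/n)^nq^{-n}\le3q^{-n}.$$
The expected number of nonzero kernel vectors is thus at most $3$. By Markov's inequality, the corank is at least $k$ with probability at most $3/(q^k-1)$. So $q$ is a common divisor with probability at most
$$\frac3{q^2-1}+\frac3{q-1}\cdot\frac4q\le\frac{15}{q(q-1)}.$$
The sum over $q>100$ is at most $0.15$.

*Primes $q>H/n$.* Here $\pi_q\le2n/H$. Since $0<|\det M|\le R^{2n}$, the primes of corank one contribute at most $8n^2\log_2R/H$ in total.

A prime of corank at least two divides both $\Delta=\det M$ and the minor $\Delta'$ that omits the last row and the first column. Fix all $\xi_k$ other than $\xi_0$ and $\xi_1$. As polynomials in these two variables, $\Delta$ and $\Delta'$ have top homogeneous parts $(R\xi_0)^n$ and $(R\xi_1)^{n-1}$. They therefore have no nonconstant common factor. Their resultant with respect to $\xi_0$ is a nonzero polynomial in $\xi_1$ of degree at most $2n^2$, and it lies in the ideal $(\Delta,\Delta')$ of $\mathbb Z[\xi_0,\xi_1]$.

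Draw $\xi_1$. Except with probability $2n^2/H$, the resultant is a nonzero integer. By Cauchy's estimate on $|\xi_0|=1$, the coefficients of $\Delta$ and $\Delta'$ as polynomials in $\xi_0$ have modulus at most $R^{2n}$. The Sylvester determinant then bounds the resultant by $R^{6n^2}$, so it has at most $6n^2\log_2R$ prime factors.

Now draw $\xi_0$. Each such prime $q>H/n$ divides $\Delta$ with probability at most $n\pi_q$, because $\Delta$ has degree $n$ in $\xi_0$ modulo $q$. Altogether, the large primes contribute at most $22n^4\log_2R/H<0.01$. $\square$

**Lemma 3.2.** *For any $k$ adaptively chosen right-hand sides, Algorithm 2.1 returns solutions with error at most $2^{-3\lambda}$. It uses $\widetilde O(nK\lambda)$ bits of storage. In expectation, it makes $O(n+kn/K)$ products of $A$ or $A^T$ with vectors of $O(\lambda)$-bit integers, and $\widetilde O((k+1)n^2\lambda)$ other bit operations.*

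*Proof.* A vector that passes the test in Step 3 has error at most $2^{-3\lambda}$. We show that after a good draw the test always succeeds.

By (2.5), $\langle f,X_{Kh}(g)\rangle\equiv\langle f,M^{-1}g\rangle\pmod{R^{Kh}}$. The right side has modulus at most one by (3.11). After a good draw, its reduced denominator is $|\det M|\le R^{2n}$. Since $R^{Kh}>2R^{4n}$, the fraction in the initialization is unique. Hence $N=|\det M|$ and $\kappa=N\langle f,M^{-1}g\rangle$.

Consider the homomorphism
$$\Gamma:=\mathbb Z^n/M\mathbb Z^n\longrightarrow\mathbb Z/N\mathbb Z,\qquad y\longmapsto N\langle f,M^{-1}y\rangle.$$
It sends $g$ to the unit $\kappa$, and both groups have order $N$. It is therefore an isomorphism. Also $R$ is prime to $N$, and by (2.5) the map $\Lambda$ induces multiplication by $R^{-1}$ on $\Gamma$.

*Step 1.* We have $f_i-R^hf_{i+1}=M^TX_h^*(f_i)$ and $MX_{h+1}(y)\equiv y\pmod{R^{h+1}}$. So $\alpha_i\equiv\langle X_h^*(f_i),y\rangle\pmod{R^{h+1}}$. The latter integer has modulus at most $R^h\|y\|_1<R^{h+1}/2$, so the two are equal. Consequently
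$$\sum_iR^{ih}\alpha_i=\langle X_{Kh}^*(f),y\rangle\equiv\langle f,M^{-1}y\rangle\pmod{R^{Kh}}.$$
The integer $N\langle f,M^{-1}y\rangle$ has modulus at most $N$, so it equals $\beta$. Thus $y=\kappa^{-1}\beta g$ in $\Gamma$.

*Step 2.* In $\Gamma$ we have $g_i=R^{-ih}g$, so the loop ends with
$$v=\sum_k\chi_kR^{-k}g=R^4y.$$
By (3.11), $\|\Lambda y'\|\le\|y'\|/R+R^2/2$ for every $y'$. Hence the iterates of $y$, $g$ and $f$ have norm at most $R^2$. By induction, $\|v\|\le R^3$ throughout the loop.

*Step 3.* Since $\Lambda^4v=y$ in $\Gamma$, identity (2.5) gives
$$-R^{-4}X_4(v)\equiv M^{-1}y-R^{-4}M^{-1}v\pmod{\mathbb Z^n}.$$
The two terms on the right have norms at most $1/4$ and $R^{-2}$, so the reduction returns the right side exactly. Therefore $\|\tilde x-\tilde A^{-1}y\|\le2^{-10\lambda}$. Since $\|\tilde A^{-1}y-A^{-1}y\|\le2^{1-6\lambda}$, the error of $\tilde x$ is at most $2^{-5\lambda}$, and the test succeeds.

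*Cost.* A good table is never discarded, so by Lemma 3.1 the expected number of draws is at most $4/3$. A table takes $2Kh\le12n$ lifting steps. A solve takes $O(h)$ lifting steps and $O(Kh)=O(n)$ vector operations on $O(\lambda)$-bit entries. Each lifting step uses one product with $A$ or $A^T$ and one Toeplitz product.

A Toeplitz product costs $\widetilde O(n\lambda)$ bit operations. So does each operation on the $O(n\lambda)$-bit scalars, including rational reconstruction [21]. We keep $O(K)$ vectors, $O(K)$ accumulators of $O(h\lambda)$ bits, and $O(1)$ long scalars. $\square$

The next lemma is the classical Rademacher–Menshov argument.

**Lemma 3.3.** *Let $y^0=0,y^1,\dots,y^k$ be vectors with $\|y^t-y^j\|^2\le\theta_t-\theta_j$ for all $j<t$. Then*
$$\sum_i\max_t\,(y_i^t)^2\le(1+\log_2k)^2(\theta_k-\theta_0).$$

*Proof.* Each interval $[0,t]$ splits into at most $1+\log_2k$ dyadic intervals. By Cauchy–Schwarz, $\max_t(y_i^t)^2$ is at most $1+\log_2k$ times the sum of the squared increments of coordinate $i$ over all dyadic intervals in $[0,k]$. Sum over $i$. There are at most $1+\log_2k$ dyadic lengths, and each contributes at most $\theta_k-\theta_0$. $\square$

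In Lemmas 3.4–3.7, $x\in\mathcal N(\mu)$ is fixed. To $w=(a,p)$ we associate
$$\hat u=\rho+(I+B)^{-1}d,\qquad\hat v=\rho+B(I+B)^{-1}d.$$
As $p$ varies, $(x',s')=\sqrt\mu\,(D\hat u,D^{-1}\hat v)$ runs over all pairs with $s'=\bar Gx'+\bar c$. Using $\langle\hat u-\rho,\hat v-\rho\rangle=\langle d,Qd\rangle$ and $\|\rho-\nu\|^2=\bar n$, we obtain
$$\hat u+\hat v=p+2e,\qquad\hat u-\hat v=a+r(w),\qquad\langle\hat u,\hat v\rangle=\bar n+\gamma(w)-\|\nu\|^2.\tag{3.12}$$

**Lemma 3.4.** *There is $w^*\in\Omega$ with $r(w^*)=0$, $\gamma(w^*)=\|\nu\|^2$ and*
$$\phi(w^*)+\frac{\|w^*\|^2}{2K}\le15K^3.$$

*Proof.* Choose $p$ so that $x'$ is the $\mu$-center, and put $a=\hat u-\hat v$ and $w^*=(a,p)$. Then $\hat u,\hat v>0$ and $\hat u_i\hat v_i=1$. By (3.12), $r(w^*)=0$, $\gamma(w^*)=\|\nu\|^2$, $p\ge0$ and $a_i^2=p_i^2+4p_i$. In particular $w^*\in\Omega$. From (2.6) and $Q\succeq0$ we get $\|p\|_1\le2K^2$.

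The Huber function is at most $\min\{t^2/2,K|t|\}$. Its value at $p_i$ is therefore at most $Kp_i$. Its value at $a_i$ is at most $\frac52Kp_i$, as the cases $p_i\le1$ and $p_i>1$ show. Hence $\phi(w^*)\le7K^3$. Finally, $\|w^*\|^2=2\|p\|^2+4\|p\|_1\le16K^4$. $\square$

**Lemma 3.5.** *Algorithm 2.2 stops after $O(K\log^2 2K)$ steps, and $|J|=O(K\log^2 2K)$ throughout. Its output $\bar w\in\Omega$ satisfies*
$$\|r(\bar w)\|_\infty\le\tfrac3{10},\qquad\|r(\bar w)\|\le\tfrac K{10},\qquad\gamma(\bar w)\le\|\nu\|^2+\tfrac{K^2}{100}.\tag{3.13}$$

*Proof.* Write $r^t=r(w^t)$ and $E=32K^3/\eta^2$. By Lemma 3.4,
$$\Phi_t(w^t)\le16K^3+\frac{16K}{\eta^2}\|\nu\|^2\le E.$$
All four terms of (2.8) are nonnegative on $\Omega$. Therefore
$$\|w^t\|\le8K^2/\eta,\qquad\langle r^t,I[Y_t]r^t\rangle\le\eta^2,\qquad\gamma_t(w^t)\le\|\nu\|^2+\eta^2K^2.\tag{3.14}$$

*Accepted points.* Let $w^t$ be accepted, and put $(\delta a,\delta p)=w^t-w^{t-1}$. The vectors
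$$r^{t-1}+\sum_{i\in J}(\delta p_i\,Ce_i-\delta a_i\,e_i)\qquad\text{and}\qquad p^{t-1}-2\nu+\sum_{i\in J}\delta p_i\,e_i$$
both have the form $Y_t\alpha$ with $\zeta\|\alpha\|^2\le\zeta(1+256K^4/\eta^2)\le\eta^2$. By (2.9), their squared distances from $r^t$ and $p^t-2\nu$ are at most $2\eta^2K^2$ and $\eta^2K^2$, respectively. Applying (2.7) with $Z=I$ and with $Z=Q$, and using (3.14), gives
$$\|r^t\|\le2\eta K,\qquad\gamma(w^t)\le\|\nu\|^2+3\eta^2K^2.\tag{3.15}$$

*The number of steps.* Let $Y_0$ have no columns, so that $w^0=0$ minimizes $\Phi_0$ on $\Omega$. Put $\Phi_t^*=\min_\Omega\Phi_t$. Since $\phi$ is convex with a $1$-Lipschitz gradient,
$$\tfrac12\phi(w)+\tfrac12\phi(w')-\phi\Big(\frac{w+w'}2\Big)\ge\tfrac18\|\nabla\phi(w)-\nabla\phi(w')\|^2.$$
For $j<t$, the function $\Phi_j-\phi$ is convex and $\Phi_j\le\Phi_t$. Hence
$$\|\nabla\phi(w^t)-\nabla\phi(w^j)\|^2\le4\Phi_j(w^j)+4\Phi_t(w^t)-8\Phi_j^*\le\theta_t-\theta_j,\tag{3.16}$$
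where $\theta_t=4\Phi_t^*+8\sum_{l=1}^tl^{-2}$ lies in $[0,5E]$.

Suppose that $k$ steps have been made. Call $i$ *large* at step $t$ if $\max\{|a_i^t|,p_i^t\}\ge K$. By Lemma 3.3 and (3.16), the number of indices that have ever been large is at most
$$k_1=5E(1+\log_2k)^2/K^2.$$
A large index enters $J$ immediately, so at most $k_1$ steps have a large index outside $J$. At every other step, the left side of (2.9) is at most $\|\nabla\phi(w^t)-\nabla\phi(w^{t-1})\|^2$. By (3.16), at most $5E/(\eta K)^2$ of these other steps are rejected. Thus
$$k\le K+k_1+\frac{5E}{\eta^2K^2}=O(K\log^22k).$$
This forces $k=O(K\log^22K)$, and then $k_1=O(K\log^22K)$ as well.

*The remaining indices in $J$.* Restrict $\alpha$ in (2.7) to a single coordinate and use (3.14). For every column $y$ of $Y_t$, this gives
$$|\langle y,r^t\rangle|\le\eta\sqrt{\|y\|^2+\zeta}.\tag{3.17}$$
Two accepted residuals therefore have an inner product of modulus at most $3\eta^2K$. By (3.15), a sum of $l\le K$ accepted residuals has squared norm at most
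$$4l\eta^2K^2+3l^2\eta^2K\le7l\eta^2K^2.$$
Apply Lemma 3.3 to the successive values of $\sigma$. At most $7K(1+\log_2K)^2$ indices ever satisfy $|\sigma_i|\ge\eta K$. Together with the bound on $k_1$, this bounds $|J|$.

*The output.* The last two inequalities in (3.13) follow from (3.15) by convexity. For the first, fix $i$ and consider the last accepted step at which $i\notin J$, if there is one. Before that step $|\sigma_i|<2\eta K$, and the step changes $\sigma_i$ by at most $2\eta K$. By (3.17), each accepted step with $i\in J$ changes $\sigma_i$ by at most $2\eta$. So $|\sigma_i|\le6\eta K$ at termination. Since $r$ is affine, $r(\bar w)=\sigma/K$, and the inequality follows. $\square$

**Lemma 3.6.** *The point $x^+$ in (2.10) is strictly feasible. With $s^+=\bar Gx^++\bar c$ and $\rho_i^+=\sqrt{x_i^+s_i^+/\mu}$,*
$$\rho^+\ge\tfrac34e,\qquad\|\rho^+-e\|\le\tfrac35K.$$

*Proof.* Let $r=r(\bar w)$, $u=e+(\bar p+\bar a)/2$ and $v=e+(\bar p-\bar a)/2$. Since $\bar w\in\Omega$, we have $u,v>0$ and $u_iv_i\ge1$. By (3.12), $\hat u=u+r/2$ and $\hat v=v-r/2$. The scaled forms of $x^+$ and $s^+$ are therefore
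$$u^+=\tfrac34\hat u+\tfrac14\rho=\tfrac34u+\tfrac14\big(\rho+\tfrac32r\big),\qquad v^+=\tfrac34\hat v+\tfrac14\rho=\tfrac34v+\tfrac14\big(\rho-\tfrac32r\big).$$
Both are positive, because $\frac32|r_i|<\frac12\le\rho_i$. Concavity of the geometric mean gives
$$\rho_i^+\ge\tfrac34+\tfrac14\sqrt{\rho_i^2-\tfrac94r_i^2}\ge\tfrac34+\tfrac14\rho_i-\tfrac98r_i^2.$$
The first of these inequalities shows that $\rho^+\ge\frac34e$.

Since $\langle\hat u-\rho,\hat v-\rho\rangle\ge0$, relations (3.12) and (3.13) yield
$$\|\rho^+\|^2=\langle u^+,v^+\rangle\le\tfrac34\langle\hat u,\hat v\rangle+\tfrac14\|\rho\|^2\le\tfrac34\bar n+\tfrac3{400}K^2+\tfrac14\|\rho\|^2.$$
Combining the last two displays,
$$\|\rho^+-e\|^2\le\tfrac14\|\nu\|^2+\tfrac3{400}K^2+\tfrac94\|r\|^2\le0.28K^2.\qquad\square$$

**Lemma 3.7.** *Algorithm 2.2 can be carried out with $O(K\log^22K)$ solves with $I+B$ or $I+B^T$, each to accuracy $\bar n^{-O(1)}$. Apart from these solves, it takes $\widetilde O(nK)$ bits of storage and $\widetilde O(nK^4)$ bit operations.*

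*Proof.* We have $Y_t^Tr(w)=(C^TY_t)^Td-Y_t^Ta$. So $\Phi_t$ depends on $C$ only through $Y_t$, $C^TY_t$ and $QY_t$. Each new column of $Y_t$ costs at most four solves. By Lemma 3.5 and (3.14), there are $O(K\log^22K)$ columns, each of norm $\bar n^{O(1)}$.

The matrices $Y_t^TY_t+\zeta I$ and $Y_t^TQY_t+\zeta I$ have order $\widetilde O(K)$ and eigenvalues in $[\zeta,\bar n^{O(1)}]$. They can be formed and inverted to inverse polynomial accuracy in $\widetilde O(nK^2)$ bit operations. Storing $O(\log\bar n)$ bits per entry then gives $\nabla\Phi_t$, at points of polynomial norm, to any fixed inverse polynomial accuracy at cost $\widetilde O(nK)$. Errors do not build up across steps, since every column is computed directly from a chosen point $w^j$ or from a coordinate vector.

The function $\Phi_t$ is $1/K$-strongly convex, and its gradient is $O(K^3)$-Lipschitz. As in (3.14), its minimizer lies in the part of $\Omega$ where $\|w\|_\infty\le8K^2/\eta$. This set is a product of explicit planar convex sets, so an approximate projection onto it costs $\widetilde O(n)$ bit operations.

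Apply the accelerated projected gradient method. By [19, Proposition 4], it converges linearly with ratio $1-\sqrt{\alpha/\beta}$ on an $\alpha$-strongly convex function with a $\beta$-Lipschitz gradient. Errors in the gradients and projections enter the bound multiplied by factors polynomial in $\beta$ and $1/\alpha$. Thus $O(K^2\log\bar n)$ iterations at $O(\log\bar n)$ bits produce $w^t$, with $p^t$ rounded upward to remain in $\Omega$.

Each of the $\widetilde O(K)$ steps therefore costs $\widetilde O(nK^3)$ bit operations. The tests on $w^t$ are exact, and Step 3 tolerates the error in $\sigma$. $\square$

We can now prove the main result.

**Theorem 3.1.** *Suppose that conditions 1–3 hold, and let $K$ be an integer with $1\le K\le\sqrt n$. Algorithm 2.3 stops with probability one and returns $\hat x>0$ with*
$$\|F(\hat x)\|\le2^{-L},\qquad\langle\hat x,G\hat x+c\rangle\le2^{-L}.\tag{3.18}$$
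*It uses $\widetilde O(nKL)$ bits of storage. The expected number of products is*
$$O\Big(\frac{n^{3/2}L\log^22K}{K}\Big),$$
*and the expected number of other bit operations is $\widetilde O\big((n^{5/2}+n^{3/2}K^3)L^2\big)$.*

*Proof.* *Sizes.* The point $(x^\star,0)$ solves the complementarity problem for $(\bar G,\bar c)$, and its last slack is at least $2^L$. Compare it with a strictly feasible $x$. Since $\bar G+\bar G^T\succeq0$, we get
$$2^Lx_{\bar n}\le\langle x,s\rangle.\tag{3.19}$$
Also, $s_{\bar n}>0$ gives $\sum_{i\le n}x_i\le\bar n2^L$. On $\mathcal N(\mu)$ we have $\langle x,s\rangle\le4\bar n\mu$ and $x_is_i\ge\mu/4$. So, for the values of $\mu$ that occur, all coordinates of $x$ and $s$ on $\mathcal N(\mu)$ lie between $2^{-O(L)}$ and $2^{O(L)}$.

*The invariant.* Initially $\rho_i^2=1+2^{-6L}(2^LGe+c)_i$ for $i\le n$, and $\rho_{\bar n}=1$. Hence $\|\nu\|\le1/4$ and (2.6) holds.

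The update of $\mu$ multiplies $\rho^+$ by a factor between $1$ and $1+K/(5\sqrt{\bar n})$. By Lemma 3.6, the resulting vector is at least $\frac34e$, and its distance from $e$ is at most
$$\tfrac65\cdot\tfrac35K+\tfrac15K=0.92K.$$
In view of the size bounds, rounding $x^+$ to a sufficiently large constant multiple of $L$ bits preserves (2.6). Thus $x\in\mathcal N(\mu)$ throughout, and there are $O(\sqrt n\,L/K)$ iterations.

*The cost of an iteration.* Round $D$ to a dyadic matrix $\hat D$ with $O(L)$-bit entries. The matrix $I+\hat D\bar G\hat D$ has an inverse of norm at most one. This inverse approximates $(I+B)^{-1}$ to any required accuracy $2^{-O(L)}$. Multiplying the matrix by a power of two gives an integer matrix $A$, and right-hand sides are scaled in the same way and rounded. Lemma 3.2 then applies with $\lambda=O(L)$. A product with $A$ or $A^T$ costs one product with $G$ or $G^T$.

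By Lemma 3.7, an iteration needs $k=O(K\log^22K)$ solves, including the one in (2.10). Its expected number of products is therefore
$$O(n+kn/K)=O(n\log^22K).$$
It takes an expected $\widetilde O(Kn^2L+nK^4)$ other bit operations and $\widetilde O(nKL)$ bits of storage. Only $x$ and $\mu$ are carried to the next iteration. Summing over the iterations gives the stated bounds.

*Accuracy.* At termination, $\langle x,s\rangle\le4\bar n2^{-10L}\le2^{-6L}$. Let $\hat s$ consist of the first $n$ coordinates of $s$, so that $G\hat x+c=\hat s-x_{\bar n}e$. Then $\langle\hat x,G\hat x+c\rangle\le2^{-6L}$. By (3.19),
$$\|F(\hat x)\|\le\|\min\{\hat x,\hat s\}\|+\sqrt n\,x_{\bar n}\le2^{-3L}+2^{-6L}\le2^{-L}.\qquad\square$$

## 4. Applications

### 4.1. Recovery of sparse signals

Here $n$ is again the length of the signal. Fixed-point data can be made integral by multiplying $T$ and $b$ by $2^j$ and $\tau$ by $4^j$. This does not change the minimizers of (1.1).

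**Corollary 4.1.** *Let $T\in\mathbb Z^{m\times n}$ with $m\le n$, let $b\in\mathbb Z^m$, and let $\tau$ be a positive integer. Suppose that $n,\|T\|,\|b\|,\tau\le2^L$. For every integer $1\le K\le\sqrt n$, problem (1.1) can be solved to objective error $2^{-L}$ in expected polynomial time. The method uses $\widetilde O(nKL)$ bits of storage and an expected*
$$\widetilde O\big((1+m/K)\sqrt n\,L\big)$$
*exact products of $T$ or $T^T$ with vectors of $O(L)$-bit integers. In particular, $\widetilde O((m+\sqrt n)L)$ products and $\widetilde O(n^{3/2}L)$ bits suffice.*

*Proof.* A minimizer $x^\star$ of (1.2) satisfies $\|x^\star\|_1\le\|b\|^2/2$. So conditions 1–3 hold with $L'=5L$ in place of $L$. By (3.18), $G\hat x+c\ge-2^{-L'}e$. Convexity bounds the objective error of $\hat x$ by
$$\langle G\hat x+c,\hat x-x^\star\rangle\le2^{-L'}(1+\|x^\star\|_1)\le2^{-L}.$$
The difference of the two halves of $\hat x$ has no larger error in (1.1).

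To count products, write $\bar G=\bar U\bar V^T$. The integer matrices $\bar U$ and $\bar V$ have $m+2$ columns: those of $U$, padded with a zero, and two for the artificial variable. Put $A_0=I+\bar V^T\hat D^2\bar U$. The Woodbury identity gives
$$(I+\hat D\bar G\hat D)^{-1}=I-\hat D\bar UA_0^{-1}\bar V^T\hat D,\qquad A_0^{-1}=I-\bar V^T\hat D(I+\hat D\bar G\hat D)^{-1}\hat D\bar U.$$
The second formula shows that $\|A_0^{-1}\|\le2^{O(L)}$. We may thus apply Lemma 3.2 to an integer multiple of $A_0$, in dimension $m+2$ and with parameter $\min\{K,m+2\}$. Each of the $O(\sqrt n\,L/K)$ iterations then costs an expected $O((m+K)\log^22K)$ products. $\square$

### 4.2. Derivative-free form and linear programs

If $G$ is symmetric and $c$ is known, the method can be run from exact values of $F$. For an integer vector $v$ and $\theta=2^{L+2}$,
$$v-F(\theta v)/\theta=\max\{0,(I-G)v-c/\theta\}.$$
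Rounding to the nearest integer vector gives $\max\{0,(I-G)v\}$. So the values of $F$ at $\pm\theta v$, which may lie outside the nonnegative orthant, determine $Gv$. Theorem 3.1 therefore holds in this case with evaluations of $F$ in place of products.

For a linear program $\min\{\langle q,y\rangle:Wy\ge b,\ y\ge0\}$, take
$$G=\begin{bmatrix}0&-W^T\\W&0\end{bmatrix},\qquad c=\begin{bmatrix}q\\-b\end{bmatrix}.$$
Condition 2 holds automatically. Under conditions 1 and 3, (3.18) gives a primal–dual pair whose constraint violations and duality gap are at most $2^{-L}$, at the cost stated in Theorem 3.1.

## Conclusion

Under conditions 1–3, storing about $K\le\sqrt n$ vectors reduces the worst-case bound on the number of exact products for (1.3) from about $n^{3/2}$ to about $n^{3/2}/K$. With about $\sqrt n$ stored vectors, the bound matches that of conjugate gradients for linear equations, up to logarithms and the factor $L$. The nearly quadratic memory requirement known for subgradient oracles thus does not carry over to signal reconstruction or linear programming with matrix–vector access.

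The result concerns products and storage. Its constants are large, the work between products can reach $\widetilde O(n^3L^2)$ bit operations, and no practical speed-up is claimed. Products with rounding errors are not covered. We prove no lower bound on storage, and it remains open whether nearly linear storage allows a nearly linear number of products.
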